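\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\hc}{\hat{c}}

\begin{document}

\title[An exact semidefinite relaxation]{An Exact Semidefinite Relaxation for Every Polynomial Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider minimizing a polynomial in $n$ variables subject to polynomial equations and $s$ non-strict polynomial inequalities, all of degree at most $d$. We give an explicit sum-of-squares relaxation of size $((s+1)d)^{O(n)}$ whose value is always the exact infimum. The feasible set may be empty, unbounded or singular, and the infimum may be unattained or $-\infty$. The relaxation has a penalty coefficient among its variables. With this coefficient set to zero, it is infeasible if and only if the problem is unbounded below. We also give an explicit reformulation of every feasible problem on which the standard Moment-SOS hierarchy has finite convergence. For multi-objective optimization, we obtain necessary and sufficient semidefinite certificates for nonexistence of proper weights, of singly exponential size, and for nonexistence of (weakly) Pareto points, of doubly exponential size. All statements refer to exact solutions of semidefinite programs.
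\end{abstract}

\maketitle

\section{Introduction}

We consider the polynomial optimization problem
\begin{equation}\label{pop}
\left\{\begin{array}{rl}
g^*:=\inf & g(x)\\
\st & c_i(x)=0\ (i\in\mc E),\\
    & c_j(x)\ge 0\ (j\in\mc I),
\end{array}\right.
\end{equation}
where $g,c_i,c_j$ are real polynomials in $n\ge1$ variables. Let $K$ be the feasible set, let $s:=|\mc I|$, and let $d\ge2$ be an upper bound for all the degrees. We put $g^*=+\infty$ if $K$ is empty. The problem is \emph{unbounded} if $g^*=-\infty$.

Degenerate instances of \eqref{pop} arise routinely when several polynomials $f=(f_1,\ldots,f_m)$ are to be minimized over $K$.

\begin{definition}
A point $x^*\in K$ is a \emph{Pareto point} (PP) if $x\in K$ and $f(x)\le f(x^*)$ imply $f(x)=f(x^*)$. It is a \emph{weakly Pareto point} (WPP) if no $x\in K$ has $f(x)<f(x^*)$ in every entry. A nonzero vector $w\ge0$ is a \emph{proper weight} if $f_w:=\sum_i w_if_i$ is bounded below on $K$.
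\end{definition}

Nie and Yang \cite{NY} studied these objects by moment relaxations. They gave certificates for unboundedness of \eqref{pop}, for nonexistence of proper weights, and for nonexistence of PPs and WPPs. Their certificates use the homogeneous parts of highest degree, and they are sufficient but not necessary. For instance, the unboundedness of $x_1^2+x_2$ on $\re^2$ is not detected. Their paper closes with three questions, which ask for convenient certificates in the remaining cases.

Behind these questions is a gap in the theory of the Moment-SOS hierarchy \cite{Las}. Its known exactness theorems have hypotheses. The standard hierarchy converges finitely under archimedeanness and optimality conditions \cite{Nie14}. Relaxations based on gradients, Jacobians or Lagrange multipliers \cite{NDS,DNP,Nie13,Nie19} need the infimum to be attained, and they need regularity of the constraints. Gradient tentacles, tangency varieties and polar varieties \cite{Schw,HP,GGSZ} allow an unattained infimum and give asymptotic convergence under other assumptions. The hierarchies in \cite{MLM,Hen} perturb or regularize the problem. Huang, Nie and Yuan \cite{HNY,HNY2} asked for finite convergence when the infimum is not attained. They proved it when $K$ is closed at infinity and optimality conditions hold at all minimizers, including those at infinity. Singular constraints and unattained infima are treated in \cite{MM,Mai} after a symbolic computation. Criteria for boundedness and for Pareto optimality, under regularity assumptions, are given in \cite{Pham,JLP}.

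Finite convergence alone would not detect unboundedness. If the first $k$ relaxations have the value $-\infty$, the next one might still be finite. This leads to the following questions.
\begin{itemize}
\item Is there an explicit Moment-SOS relaxation that is exact for every instance of \eqref{pop}?
\item Can its order be fixed in advance, so that a single semidefinite program (SDP) decides unboundedness?
\item Are there semidefinite certificates for nonexistence of proper weights, PPs and WPPs that are both necessary and sufficient?
\end{itemize}

\subsection*{Contributions}
We answer these questions affirmatively.

Section~\ref{sc:pen} defines a penalty function $G(x,t)$ with two new variables. It is a polynomial in $x$, $t$ and $t^{-1}$. Section~\ref{sc:exact} defines a cone $\mc C_k$ of weighted sums of squares modulo the partial derivatives of $G$ in $x$. Our main result, Theorem~\ref{th:main}, says that for an explicit order $k=((s+1)d)^{O(n)}$,
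\[
g^*=\sup\{\gamma:\ G+\lambda t^2-\gamma\in\mc C_k,\ \lambda\ge0\}
\]
holds for \emph{every} instance of \eqref{pop}. The right hand side is an SDP of size $((s+1)d)^{O(n)}$, which is polynomial for fixed $n$. Moreover, \eqref{pop} is unbounded if and only if the relaxation with $\lambda=0$ is infeasible.

Section~\ref{sc:finite} removes the coefficient $\lambda$. Every feasible instance of \eqref{pop} has an explicit reformulation with the same infimum, on which the unmodified hierarchy of \cite{Las} has finite convergence. For this version we do not bound the order.

Section~\ref{sc:mop} treats multi-objective problems. One SDP of singly exponential size decides whether a proper weight exists. Another decides whether a given point is a PP, or a WPP. Nonexistence of PPs or WPPs is also equivalent to feasibility of one SDP, but its size is doubly exponential. Section~\ref{sc:con} discusses the limits of these results, and Section~\ref{sc:pre} collects the tools.

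The closest earlier work concerns the unconstrained case. Hanzon and Jibetean \cite{HJ} add a small multiple of $\sum_ix_i^{2p}$ to the objective and study the limit by matrix methods. Jibetean and Laurent \cite{JL} solve the perturbed problem by an SDP for each fixed value of the multiple, which approximates $g^*$. Certificates modulo gradient ideals for rational data are studied in \cite{MSV}, and with perturbations in \cite{BKTZ}. From real algebraic geometry we borrow the product of relaxed inequalities \cite{GV} and the deformation to a system with known simple roots \cite{BPR,JPT}. Passing from local to global sums of squares on a curve is in the spirit of Scheiderer \cite{Sch03}. The new step is to make the perturbation a variable of the relaxation, and to prove that its limit is captured exactly at an order that does not depend on the coefficients.

Symbolic algorithms already compute $g^*$ in $((s+1)d)^{O(n)}$ operations, apart from reading the equations \cite{BPR}. We do not claim a faster algorithm. Our SDP is given by one fixed formula, with no elimination, case distinction or random choice.

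\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $|\alpha|$ is the sum of the entries of an exponent vector $\alpha$. SOS stands for sum of squares. For $p\in\re[x,t,t^{-1}]$, the \emph{$t$-exponents} of $p$ are the integers $j$ such that some monomial $t^jx^\alpha$ occurs in $p$. The largest one is $\deg_tp$. The total degree in $x$ is $\deg_xp$. The value of a linear functional $y$ at $p$ is $\langle p,y\rangle$. Constants in $O(\cdot)$ may depend on the problem, except in statements about sizes.

\subsection{Positive polynomials}
For equality constraints $a_i=0$ and inequality constraints $b_j\ge0$, let $\mc Q$ be the set of all polynomials $\sigma_0+\sum_j\sigma_jb_j+\sum_i\psi_ia_i$, where the $\sigma$'s are SOS. It is \emph{archimedean} if it contains $C-\|x\|^2$ for some constant $C$. In that case it contains every polynomial that is positive on the feasible set, by Putinar's theorem \cite{Put}. The standard Moment-SOS hierarchy maximizes $\gamma$ such that the objective minus $\gamma$ lies in a degree truncation of $\mc Q$, and it solves the dual moment problems. If the objective minus its infimum lies in $\mc Q$, then both values equal the infimum at all large orders.

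\subsection{Monic systems}\label{ssc:monic}
Let $R$ be a commutative ring. Suppose $h_1,\ldots,h_N\in R[x_1,\ldots,x_N]$ have the form
\[
h_i=x_i^q+(\text{terms of degree less than }q).
\]
Their leading monomials are coprime and have coefficient one, so they form a Gr\"obner basis. Hence $R[x]/(h)$ is a free $R$-module of rank $q^N$, with the basis $x^\alpha$, $0\le\alpha_i<q$. The \emph{remainder} of a polynomial is its expression in this basis. It is found by repeatedly replacing $x_i^q$ with $x_i^q-h_i$. The \emph{discriminant} of the basis is the determinant of the matrix $(\operatorname{Tr}(x^{\alpha}x^{\alpha'}))_{\alpha,\alpha'}$. These constructions commute with specialization of $R$.

If $R$ is a field of characteristic zero, the discriminant is nonzero if and only if $R[x]/(h)$ is a product of fields. If $R=\re$ and $h(\xi)=0$, then $p(\xi)$ is an eigenvalue of multiplication by $p$. See \cite[Chapter~4]{BPR}.

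\subsection{Branches}\label{ssc:branch}
Let $\mc O:=\re\{t\}$ be the ring of convergent power series and let $F$ be its fraction field. Let $F'$ be a finite extension of $F$ and let $\mc O'$ be the integral closure of $\mc O$ in $F'$. By Puiseux's theorem, either $\mc O'=\cpx\{\tau\}$ with $t=\tau^e$, or $\mc O'=\re\{\tau\}$ with $t=\pm\tau^e$. In the real case, a nonzero element of $F'$ has a constant sign on each \emph{side}, that is, for small $\tau>0$ and for small $\tau<0$. It is a square if and only if both signs are positive.

Let $A$ be a finite free $\mc O$-algebra with discriminant $\Delta\ne0$. Then $A\otimes F$ is a product of such fields $F'$, and
\begin{equation}\label{conductor}
\Delta\cdot\prod\mc O'\ \subseteq\ A .
\end{equation}
Indeed, if $p\in\prod\mc O'$, the trace of $p$ times each basis element lies in $\mc O$, and Cramer's rule applies.

\section{The penalty function}\label{sc:pen}

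\subsection{The construction}
Denote
\begin{equation}\label{consts}
N:=n+1,\qquad D:=d\max\{s,1\},\qquad q:=2D+1,\qquad r:=q^N .
\end{equation}
In Sections~\ref{sc:pen}--\ref{sc:finite} we write $x=(x_1,\ldots,x_N)$. The data of \eqref{pop} do not depend on $x_N$, and we use the letter $K$ also for the cylinder $K\times\re$. For parameters $u,v$, define
\begin{align*}
\varphi&:=1+\frac1{q+1}\sum_{i=1}^N\big(x_i^{q+1}-(q+1)x_i+q\big),\qquad
\hc_j:=1+vc_j\quad(j\in\mc I),\\
P&:=\sum_{i\in\mc E}c_i^2+\Big(\prod_{j\in\mc I}\hc_j-1-v^sx_N^2\Big)^2,\qquad
\Psi:=\varphi+ug+vP .
\end{align*}
The polynomial $P$ has degree at most $q-1$ in $x$ and at most $2s$ in $v$. Let
\begin{equation}\label{def:h}
h_i:=\frac{\partial\Psi}{\partial x_i}
=x_i^q-1+u\frac{\partial g}{\partial x_i}+v\frac{\partial P}{\partial x_i}\qquad(i=1,\ldots,N).
\end{equation}
This is a monic system, with $\deg_x(h_i-x_i^q)\le q-2$. Finally, let
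\[
\Omega_v:=\{x\in\re^N:\ \hc_j(x)\ge0\ (j\in\mc I)\}.
\]

Each summand in $\varphi$ is convex, with minimum zero at $x_i=1$. So $\varphi\ge1$, and $\varphi$ grows like $\|x\|^{q+1}$. Since $2d\le q+1$, there is $C_0>0$ with $g^2\le2C_0\varphi$. The inequality $u|g|\le g^2/(4C_0)+C_0u^2$ gives, for $u,v>0$,
\begin{equation}\label{coercive}
\varphi+ug\ge\tfrac12\varphi-C_0u^2,\qquad
\Psi\ge\tfrac12\varphi+vP-C_0u^2 .
\end{equation}
The definition of $P$ shows that
\begin{equation}\label{barrier}
P(x)\le\tfrac14\quad\Longrightarrow\quad\prod_{j\in\mc I}\hc_j(x)\ge\tfrac12 .
\end{equation}

For an integer $b\ge3$, we tie both parameters to one variable $t\ne0$:
\begin{equation}\label{subst}
u=t^{-2},\qquad v=u^b=t^{-2b},\qquad G:=\Psi/u=g+t^2\varphi+t^{2-2b}P .
\end{equation}

\subsection{Comparison with the original problem}
The first lemma will show that our relaxations give lower bounds.

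\begin{lemma}\label{lm:upper}
Assume $K\ne\emptyset$ and $b\ge3$. For all small $t>0$, the function $G(\cdot,t)$ has a minimizer $x(t)$ on $\Omega_v$, and $h(x(t),t)=0$. Moreover,
\[
\limsup_{t\to0^+}G(x(t),t)\le g^* .
\]
\end{lemma}
\begin{proof}
Fix $\xi\in K$. For $v\ge1$ we have $\hc_j(\xi)\ge1$. Replace the last coordinate of $\xi$ by $\big(v^{-s}(\prod_j\hc_j(\xi)-1)\big)^{1/2}$, which stays bounded as $v\to\infty$. Then $\xi\in\Omega_v$, $P(\xi)=0$ and $\Psi(\xi)=ug(\xi)+O(1)$.

By \eqref{coercive}, $\Psi$ has a minimizer $x(t)$ on $\Omega_v$, and $vP(x(t))=O(u^2)$. Since $v\ge u^3$, \eqref{barrier} shows that all $\hc_j(x(t))>0$ for small $t$. So $x(t)$ is a critical point of $\Psi$. Also $G(x(t),t)\le g(\xi)+O(t^2)$, and $\xi\in K$ was arbitrary.
\end{proof}

The second lemma shows that an explicit exponent $b$ makes the penalty strong enough, however singular the constraints are.

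\begin{lemma}\label{lm:lower}
Assume $b\ge2r+1$. For each $C>0$ there is $u_0$ with the following property. If $u\ge u_0$, $v=u^b$, $x\in\Omega_v$ and $\Psi(x)\le Cu^2$, then there is $\xi\in K$ with
\begin{equation}\label{round}
\varphi(\xi)+ug(\xi)\le\Psi(x)+1 .
\end{equation}
In particular, if $\gamma$ is real and $\gamma\le g^*$, then $G(\cdot,t)\ge\gamma$ on $\Omega_v$ for all small $t\ne0$.
\end{lemma}
\begin{proof}
First regard $u,v$ as independent variables. Let $\chi(u,v,T)$ be the characteristic polynomial of multiplication by $\Psi$ on $\re[u,v][x]/(h)$. Every critical value of $\Psi$ is a root of $\chi(u,v,\cdot)$.

Give $x_i,u,v,T$ the weights $1,(q+1)/2,0,q+1$. Each $h_i$ has weight at most $q$, so taking remainders does not increase weights. Since $\Psi$ has weight at most $q+1$, the coefficient of $x^\alpha$ in the remainder of $\Psi x^{\alpha'}$ has weight at most $q+1+|\alpha'|-|\alpha|$. Expanding the determinant shows that $\chi$ has weight at most $r(q+1)$. Thus
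\[
\chi=\sum_{l=0}^L\chi_l(u,T)v^l,\qquad\chi_L\ne0,
\]
and each monomial $u^iT^j$ of each $\chi_l$ satisfies $i+2j\le2r$.

Now take $u$ and $x$ as in the statement, and let $T_0$ be the value $\Psi(x)$ for $v=u^b$. By \eqref{coercive}, $-C_0u^2\le T_0\le Cu^2$. The estimates below are uniform in $x$. The leading coefficient of $\chi_L$ with respect to $T$ is a nonzero polynomial in $u$. For large $u$, its absolute value is at least some constant $\epsilon>0$. Then $\chi_L(u,\cdot)$ has at most $r$ complex roots. So one of the $r+1$ numbers $T=T_0+i/r$, $0\le i\le r$, has distance at least $1/(2r)$ from all of them. For this $T$,
\[
|\chi_L(u,T)|\ge\epsilon(2r)^{-r},\qquad|\chi_l(u,T)|=O(u^{2r})\quad(0\le l\le L).
\]
By Cauchy's bound, all roots of $\chi(u,\cdot,T)$ are $O(u^{2r})$. Hence, for large $u$,
\begin{equation}\label{nocrit}
T\text{ is not a critical value of }\Psi\text{ for any }v\ge u^b .
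\end{equation}

Keep $u$ and $T$ fixed. For $v\ge u^b$, let $Z_v:=\{x'\in\Omega_v:\Psi(x')\le T\}$, and let $V$ be the set of $v\ge u^b$ with $Z_v\ne\emptyset$. We have $u^b\in V$. All $Z_v$ lie in the compact set $\{\varphi+ug\le T\}$, so $V$ is closed. On $Z_v$ we have
\begin{equation}\label{Psmall}
P\le(T+C_0u^2)/v\le\tfrac14
\end{equation}
if $u$ is large, so all $\hc_j$ are positive there. For $v\in V$, a minimizer $x'$ of $\Psi$ on $\Omega_v$ is therefore a critical point. By \eqref{nocrit}, $\Psi(x')<T$. These strict inequalities persist when $v$ changes slightly. So $V$ is also open in $[u^b,\infty)$, and hence it is the whole interval.

Choose points of $Z_v$ with $v\to\infty$, and let $\xi$ be a limit point. By \eqref{Psmall}, $c_i(\xi)=0$ for $i\in\mc E$. Since $c_j\ge-1/v$ on $\Omega_v$, we get $c_j(\xi)\ge0$ for $j\in\mc I$. So $\xi\in K$, and $\varphi(\xi)+ug(\xi)\le T\le T_0+1$. This proves \eqref{round}.

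For the last claim, suppose $x\in\Omega_v$ and $G(x,t)<\gamma$. Then $\Psi(x)<\gamma u$, so \eqref{round} applies for small $t$ with $C=|\gamma|+1$. Since $\varphi\ge1$, it gives $g(\xi)\le G(x,t)<\gamma$. This contradicts $\gamma\le g^*$.
\end{proof}

\section{The exact relaxation}\label{sc:exact}

From now on we make the substitution \eqref{subst}. Thus $G$, $h_i$ and $\hc_j$ belong to $\re[x,t,t^{-1}]$.

\subsection{The Moment-SOS relaxations}
Let $\ell:=Nq$. For an order $k\ge1$, denote
\begin{align*}
W_k&:=\operatorname{span}\{t^jx^\alpha:\ |j|\le k,\ |\alpha|\le\ell\},\\
W_k'&:=\operatorname{span}\{t^jx^\alpha:\ |j|\le2k,\ |\alpha|\le2\ell\}.
\end{align*}
Let $\mc C_k$ be the cone of all expressions
\[
\sigma_0+(1-t^2)\sigma_0'+\sum_{j\in\mc I}\hc_j\sigma_j+\sum_{i=1}^N\psi_ih_i ,
\]
where the $\sigma$'s are sums of squares of elements of $W_k$, and $\psi_i\in W_k'$. For $\lambda\ge0$, the SOS relaxation is
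\begin{equation}\label{sos}
\gamma_k(\lambda):=\sup\{\gamma:\ G+\lambda t^2-\gamma\in\mc C_k\}.
\end{equation}
For a linear functional $y$, let $L_p[y]$ be the localizing matrix. Its entries are $\langle p\mu\mu',y\rangle$, where $\mu,\mu'$ run over the monomials of $W_k$. The dual of \eqref{sos} is the moment relaxation
\begin{equation}\label{mom}
\left\{\begin{array}{rl}
\theta_k(\lambda):=\inf&\langle G+\lambda t^2,y\rangle\\
\st&L_1[y]\succeq0,\quad L_{1-t^2}[y]\succeq0,\quad L_{\hc_j}[y]\succeq0\ (j\in\mc I),\\
&\langle\psi h_i,y\rangle=0\ \ (\psi\in W_k',\ 1\le i\le N),\\
&\langle1,y\rangle=1 .
\end{array}\right.
\end{equation}

\begin{proposition}\label{pr:sound}
For all $b\ge3$, $k\ge1$ and $\lambda\ge0$, we have $\gamma_k(\lambda)\le\theta_k(\lambda)\le g^*$.
\end{proposition}
\begin{proof}
The first inequality is weak duality. For the second, we may assume $K\ne\emptyset$. Evaluation at the point $(x(t),t)$ of Lemma~\ref{lm:upper} is feasible for \eqref{mom}. Let $t\to0^+$.
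\end{proof}

The following is the main result.

\begin{theorem}\label{th:main}
With the numbers in \eqref{consts}, let
\begin{equation}\label{order}
b\ge2r+1,\qquad k\ge6(2s+1)\,bNqr .
\end{equation}
Then the following hold for every instance of \eqref{pop}.
\begin{itemize}
\item[(i)] A real number $\gamma$ is a lower bound for $g$ on $K$ if and only if
\begin{equation}\label{cert}
G+\lambda t^2-\gamma\in\mc C_k\quad\text{for some }\lambda\ge0 .
\end{equation}
Hence the SDP that maximizes $\gamma$ subject to \eqref{cert} has the value $g^*\in[-\infty,+\infty]$, and this value is attained when it is finite.
\item[(ii)] If $g^*$ is finite, then $\gamma_k(\lambda)=\theta_k(\lambda)=g^*$ for all large $\lambda$.
\item[(iii)] Take $\lambda=0$. Then \eqref{pop} is unbounded if and only if \eqref{sos} is infeasible, if and only if \eqref{mom} is unbounded below.
\end{itemize}
\end{theorem}

With the smallest $b$ and $k$ in \eqref{order}, the SDP has $s+2$ semidefinite blocks of order
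\[
(2k+1)\binom{N+Nq}{N}=((s+1)d)^{O(n)} .
\]
The numbers of variables and linear equations obey a bound of the same form. The data of the SDP are fixed polynomials in the coefficients of \eqref{pop}, and they are affine in the coefficients of $g$.

The proof has two steps. We first find a certificate up to an error divisible by $t^3$, and then absorb that error into $\lambda t^2$.

\subsection{A certificate near $t=0$}
Denote
\[
\beta:=(2s+1)b,\qquad B:=\beta(q+1),\qquad E:=\beta Nqr .
\]
The condition on $k$ in \eqref{order} reads $k\ge6E$. Since $N\ge2$ and $q\ge5$, we have
\begin{equation}\label{Ebounds}
E\ge3B+\beta N(q-1)r,\qquad E\ge B+3,\qquad E\ge\beta\ell .
\end{equation}
Put $z:=t^\beta x$ and $S:=\re[t,z]$. This ring is spanned by the monomials $t^jx^\alpha$ with $j\ge\beta|\alpha|$. We always measure $\deg_t$ in the coordinates $(x,t)$, so $\deg_tz_i=\beta$.

The $t$-exponents of $vP$ and of $h_i$ lie in $[-2\beta,0]$. A product of distinct $\hc_j$'s has $t$-exponents in $[-\beta,0]$ and $x$-degree at most $D$. It follows that
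\begin{equation}\label{poles}
H_i:=t^{\beta q}h_i\in S,\qquad t^BG\in S,\qquad t^B\prod_{j\in J}\hc_j\in S\quad(J\subseteq\mc I).
\end{equation}
The $H_i$ form a monic system in $z$ over $\re[t]$, and $\deg_tH_i=\deg_tz_i^q$. So division writes each $p\in S$ as
\begin{equation}\label{division}
p=\bar p+\sum_i\eta_iH_i,\qquad\bar p\in\bigoplus_{0\le\alpha_i<q}\re[t]z^\alpha,\quad\eta_i\in S,
\end{equation}
where $\deg_t$ and $\deg_x$ of $\bar p$ and of each $\eta_iH_i$ do not exceed those of $p$. Note that $\deg_x\bar p\le N(q-1)<\ell$.

\begin{lemma}\label{lm:local}
Assume \eqref{order}, and let $\gamma\le g^*$ be real. Then there is $\rho\in S$ such that
\[
G-\gamma-t^3\rho\in\mc C_k,\qquad\deg_x\rho<\ell,\qquad\deg_t\rho\le6E-3 .
\]
\end{lemma}
\begin{proof}
Put $a:=G-\gamma$ and $A:=\mc O[z]/(H)$.

\emph{Step 1: the discriminant.} The $h_i$ form a monic system in $x$ over $\re[t^{-1}]$. Let $\delta\in\re[t^{-1}]$ be the discriminant of the basis $x^\alpha$. At $t^{-1}=0$ the system becomes $x_i^q=1$, whose roots are simple. So $\delta\ne0$. The basis $z^\alpha=t^{\beta|\alpha|}x^\alpha$ of $A$ has the discriminant
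\[
\Delta=t^M\delta,\qquad M:=2\beta\sum_\alpha|\alpha|=\beta N(q-1)r .
\]
Thus $\Delta$ is a nonzero polynomial in $t$ of degree at most $M$, and it divides $t^M$ in $\mc O$. By Subsection~\ref{ssc:branch}, $A\otimes F$ is a product of fields $F'$, and $t^M\prod\mc O'\subseteq A$.

\emph{Step 2: one branch.} We claim that in each factor $F'$ there is an identity
\begin{equation}\label{branchid}
a=p^2+p'^{\,2}+\sum_{j\in\mc I}\hc_jp_j^2,\qquad p,p',p_j\in t^{-3B}\mc O' .
\end{equation}
The $z_i$ are integral over $\mc O$, so they lie in $\mc O'$. By \eqref{poles}, $a$ and all products of distinct $\hc_j$'s lie in $t^{-B}\mc O'$. If $\mc O'=\cpx\{\tau\}$, we use
\[
a=\Big(\frac{a+1}2\Big)^2+\Big(\sqrt{-1}\,\frac{a-1}2\Big)^2 .
\]

Suppose $\mc O'=\re\{\tau\}$. Then $t$ and $x$ are real functions of small $\tau\ne0$. If $a$ is a square in $F'$, we are done. Otherwise $a$ is negative on at least one side. On such a side $\Psi<\gamma u$, so $P\to0$ by \eqref{coercive}, and $\prod_j\hc_j\ge\frac12$ by \eqref{barrier}. Hence $1/\prod_j\hc_j\in\mc O'$, and therefore every $1/\hc_j$ lies in $t^{-B}\mc O'$. By Lemma~\ref{lm:lower}, on each side where $a<0$ some $\hc_j$ is negative. There are three cases.
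\begin{itemize}
\item Some $\hc_j$ is negative on both sides. Then $\hc_j=-\omega^2$ with $\omega\in F'$, and
\[
a=\Big(\frac{a+1}2\Big)^2+\hc_j\Big(\frac{a-1}{2\omega}\Big)^2 .
\]
\item No $\hc_j$ is negative on both sides, and $a$ is negative on one side only. Then $a$ has the same two signs as some $\hc_j$. So $a=\hc_j\omega^2$ with $\omega\in F'$.
\item No $\hc_j$ is negative on both sides, and $a$ is negative on both. Then some $\hc_j$ and $\hc_l$ have opposite signs on each side. So $\hc_l=-\hc_j\omega^2$ with $\omega\in F'$, and
\[
a=\hc_j\Big(\frac{a/\hc_j+1}2\Big)^2+\hc_l\Big(\frac{a/\hc_j-1}{2\omega}\Big)^2 .
\]
\end{itemize}
In the second case $\omega\in t^{-B}\mc O'$, and in the other two $1/\omega\in t^{-B}\mc O'$. Also $a/\hc_j\in t^{-2B}\mc O'$. This proves the claim.

\emph{Step 3: truncation.} Combining the factors gives an identity of the form \eqref{branchid} in $A\otimes F$. By Step~1 and \eqref{Ebounds}, its elements $p,p',p_j$ lie in $t^{-E}A$. Expand them in the basis $z^\alpha$. From each coefficient, delete the powers $t^i$ with $i\ge2E$. This gives $\hat p,\hat p',\hat p_j\in t^{-E}S$, with $x$-degree at most $N(q-1)$ and $t$-exponents in $[-E,3E]$. Put
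\[
\sigma:=\hat p^2+\hat p'^{\,2}+\sum_j\hc_j\hat p_j^2\ \in\ \mc C_k .
\]
Since $p-\hat p\in t^{2E}A$, we have $p^2-\hat p^2\in t^EA$, and likewise for the other squares. So the class of $a-\sigma$ lies in $t^{E-B}A\subseteq t^3A$.

Apply \eqref{division} to $t^{3E}(a-\sigma)\in S$. Because $A$ is free with the basis $z^\alpha$, the remainder has the form $t^{3E+3}\rho$, with $\rho\in S$ and $\deg_x\rho<\ell$. Dividing by $t^{3E}$ gives
\[
a-\sigma=t^3\rho+\sum_i\psi_ih_i .
\]
We have $\deg_t(a-\sigma)\le6E$ and $\deg_x(a-\sigma)\le2\ell+q$. Hence $\deg_t\rho\le6E-3$. Each $\psi_i$ has $t$-exponents in $[-3E,6E]$ and $x$-degree at most $2\ell$, so $\psi_i\in W_k'$.
\end{proof}

\subsection{Absorbing the error}
The coefficients of $\rho$ depend on the problem and can be large. The next lemma shows that this affects only $\lambda$, and not the order.

For an integer $\kappa\ge\beta\ell$, let $S_\kappa:=\{p\in S:\deg_tp\le\kappa,\ \deg_xp\le\ell\}$. Let $\mc D_\kappa$ be the convex cone generated by $p^2$ and $(1-t^2)p^2$ for $p\in S_\kappa$, and by the products $\eta H_i$ with $\eta\in S$, $\deg_t(\eta H_i)\le2\kappa$ and $\deg_x\eta\le2\ell$. Then
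\begin{equation}\label{DinC}
t^2\mc D_\kappa\subseteq\mc C_{\kappa+1}.
\end{equation}

\begin{lemma}\label{lm:arch}
If $p\in S_\kappa$ and $\deg_xp<\ell$, then $\lambda-p^2$ and $\lambda+p$ belong to $\mc D_\kappa$ for all large $\lambda$.
\end{lemma}
\begin{proof}
Write $p_1\preceq p_2$ if $p_2-p_1\in\mc D_\kappa$, and put $Y:=\|z\|^2$. By Lagrange's identity, $p^2\preceq C\sum\mu^2$ for some constant $C$, where $\mu=t^jz^\alpha$ runs over the monomials of $p$. Since $1-t^{2j}=(1-t^2)\sum_{0\le i<j}t^{2i}$, we have $\mu^2\preceq z^{2\alpha}$. The multinomial expansion gives $z^{2\alpha}\preceq(1+Y)^{\ell-1}$. So every $p$ as in the statement satisfies
\begin{equation}\label{p2}
p^2\preceq C_p(1+Y)^{\ell-1}
\end{equation}
for some constant $C_p$.

Let $|\alpha|=\ell$ and let $\bar p$ be the remainder of $z^\alpha$. Multiplying \eqref{division} by $z^\alpha+\bar p$ gives $z^{2\alpha}\preceq\bar p^2$, and \eqref{p2} applies to $\bar p$. Summing over $\alpha$ with multinomial coefficients, we get
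\[
Y^\ell\preceq C_1(1+Y)^{\ell-1}.
\]
For large $C_2$, the univariate polynomial $Y^\ell-(C_1+1)(1+Y)^{\ell-1}+C_2$ is nonnegative on $[0,\infty)$. So it equals $\sigma_0(Y)+Y\sigma_1(Y)$, where $\sigma_0,\sigma_1$ are SOS and both terms have degree at most $\ell$. As a polynomial in $z$, it is a sum of squares of elements of $S_\kappa$. Adding the two relations gives $(1+Y)^{\ell-1}\preceq C_2$.

Now \eqref{p2} gives $p^2\preceq C_pC_2$. The second claim follows from $-2p\preceq1+p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) If \eqref{cert} holds, then $\gamma\le g^*$ by Proposition~\ref{pr:sound}. Conversely, let $\gamma\le g^*$ and take $\rho$ from Lemma~\ref{lm:local}. Apply Lemma~\ref{lm:arch} with $p=t\rho$ and $\kappa=6E-1$. By \eqref{DinC}, for all large $\lambda$,
\[
G+\lambda t^2-\gamma=(G-\gamma-t^3\rho)+t^2(\lambda+t\rho)\in\mc C_k .
\]

(ii) Take $\gamma=g^*$ above and use Proposition~\ref{pr:sound}.

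(iii) If $g^*=-\infty$, then $\gamma_k(0)=\theta_k(0)=-\infty$ by Proposition~\ref{pr:sound}. Otherwise \eqref{cert} holds for some $\gamma$ and $\lambda$. Adding $\lambda(1-t^2)$ gives $G-(\gamma-\lambda)\in\mc C_k$. So \eqref{sos} is feasible for the coefficient zero, and $\theta_k(0)\ge\gamma-\lambda$.
\end{proof}

\subsection{An algorithm and some remarks}
If $g^*$ is not attained, exactness cannot be confirmed by extracting a minimizer. The following stopping rule works instead.

\begin{alg}\label{alg}
Assume $K\ne\emptyset$, and choose $b,k$ as in \eqref{order}.
\begin{itemize}
\item[Step 1] Compute $\theta_k(0)$. If it is $-\infty$, report that \eqref{pop} is unbounded and stop. Otherwise let $\lambda:=1$.
\item[Step 2] If $\theta_k(\lambda)=\theta_k(2\lambda)$, output this value and stop. Otherwise let $\lambda:=2\lambda$ and repeat Step~2.
\end{itemize}
\end{alg}

\begin{proposition}
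If $K\ne\emptyset$, Algorithm~\ref{alg} stops after finitely many loops and returns $g^*$.
\end{proposition}
\begin{proof}
Step~1 is correct by Theorem~\ref{th:main}(iii). Suppose $g^*$ is finite. The function $\theta_k$ is an infimum of nondecreasing affine functions of $\lambda$, so it is concave and nondecreasing. If $\theta_k(\lambda)=\theta_k(2\lambda)$, it is therefore constant on $[\lambda,\infty)$. By Theorem~\ref{th:main}(ii), this constant is $g^*$, and the test succeeds for large $\lambda$.
\end{proof}

We make the following remarks on Theorem~\ref{th:main}.
\begin{itemize}
\item Unboundedness can also be certified by a feasible point. Ramana \cite{Ram} associates to each semidefinite system an explicit one of polynomial size, which is feasible exactly when the first is infeasible. Apply this to \eqref{sos} with $\lambda=0$.
\item Item (i) with $g=0$ and $\gamma=1$ decides whether $K$ is empty. Applied to $K\cap\{g=g^*\}$, it decides whether a finite infimum is attained. If so, successively minimizing and fixing $\|x\|^2,x_1,\ldots,x_n$ over that set gives a minimizer.
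\item The objective enters the constraints of \eqref{mom}. This cannot be avoided. Suppose boundedness of sextics on $\re^3$ were equivalent to feasibility of one semidefinite system in which $g$ appears only linearly in the constant terms. Restricting to forms would show that the nonnegative ternary sextics form a projected spectrahedron. This contradicts \cite[Corollary~4.25]{Sch18}.
\end{itemize}

The exponential growth of $b$ is necessary for this construction.

\begin{example}
Minimize $-x_1$ subject to $x_i^d=x_{i+1}$ for $1\le i<n$, and $x_n^d=0$. Then $g^*=0$. At the point with $x_i=t^{d^{i-1}}$ for $i\le n$ and $x_N=0$, we have $P=t^{2d^n}$. If $3\le b\le d^n$, then $G=-t+O(t^2)$ at this point. So $G(x(t),t)+\lambda t^2<0$ for small $t>0$, and $\theta_k(\lambda)<0$ for all $k$ and $\lambda$. Thus Theorem~\ref{th:main} requires $b>d^n$, while \eqref{order} asks for $b\ge2(2d+1)^{n+1}+1$.
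\end{example}

\section{Finite convergence of the standard hierarchy}\label{sc:finite}

The coefficient $\lambda$ compensates for the fact that $G$ may fall below $g^*$ when $t$ is not small. We can instead exclude such points, by asking for a feasible point $\xi$ of \eqref{pop} that is at least as good. Let $b=2^\nu$ be the least power of two with $b\ge2r+1$. Consider the problem in $(x,t,\xi)$:
\begin{equation}\label{reform}
\left\{\begin{array}{rl}
\inf&G(x,t)+t^2\\
\st&h_i(x,t)=0\ (1\le i\le N),\quad\hc_j(x,t)\ge0\ (j\in\mc I),\\
&c_i(\xi)=0\ (i\in\mc E),\quad c_j(\xi)\ge0\ (j\in\mc I),\\
&G(x,t)-g(\xi)\ge0,\quad1-t^2\|\xi\|^2\ge0,\\
&1-t^2\ge0,\quad t\ne0 .
\end{array}\right.
\end{equation}
To write it as an ordinary polynomial problem, replace $t\ne0$ by
\begin{equation}\label{squaring}
tu_0=1,\qquad u_{i+1}=u_i^2\quad(0\le i\le\nu),
\end{equation}
and put $u=u_1$, $v=u_{\nu+1}$ and $G=g+t^2\varphi+t^2vP$. The result has $O(n\log D)$ variables and degree $O(D)$.

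\begin{theorem}\label{th:finite}
Assume $K\ne\emptyset$. The infimum of \eqref{reform} is $g^*$. The standard SOS and moment relaxations of \eqref{reform}--\eqref{squaring} both have the value $g^*$ at all large orders.
\end{theorem}
\begin{proof}
Every feasible point has $G\ge g(\xi)\ge g^*$. Conversely, take $x=x(t)$ from Lemma~\ref{lm:upper}. Then $\Psi(x)\le Cu$ for a constant $C$ and small $t$. Lemma~\ref{lm:lower} gives $\xi\in K$ satisfying \eqref{round}, so $g(\xi)\le G(x,t)$. By \eqref{coercive}, $\varphi(\xi)=O(u^2)$. Since $q+1\ge6$, we get $\|\xi\|^2=O(u^{2/3})$, and hence $t^2\|\xi\|^2\le1$ for small $t$. So $(x,t,\xi)$ is feasible. By Lemma~\ref{lm:upper}, the infimum is $g^*$. If it is $-\infty$, every relaxation has this value.

Assume $g^*$ is finite and put $a:=G-g^*$. The quotient by the equations \eqref{squaring} is the ring $\re[x,\xi,t,t^{-1}]$. Let $\mc Q$ be the sum of the ideal and the quadratic module of the constraints of \eqref{reform} in this ring. It suffices to show that $a+t^2\in\mc Q$.

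Put $\xi':=t\xi$ and consider the polynomial ring $\re[t,z,\xi']$. In it, take the constraints $H_i=0$, $1-t^2\ge0$ and $1-\|\xi'\|^2\ge0$. Add the other equations and inequalities of \eqref{reform}, each multiplied by an even power of $t$ that puts it in this ring. Let $\mc Q_0\subseteq\mc Q$ be the sum of their ideal and quadratic module, and let $X$ be their solution set. Lemma~\ref{lm:arch} with $p=z_i$ shows that $\mc Q_0$ is archimedean, so $X$ is compact. The points of $X$ with $t\ne0$ correspond to the feasible points of \eqref{reform}.

By Lemma~\ref{lm:local}, there is $\rho\in S$ with $a-t^3\rho\in\mc Q$. For $\zeta:=(1-t^{2B})^e$ with an integer $e\ge1$, we have
\begin{equation}\label{glue}
a+t^2=\zeta^2(a-t^3\rho)+t^2R,\qquad R:=1+\zeta^2t\rho+(1-\zeta^2)t^{-2}a .
\end{equation}
Since $t^Ba\in S$ and $t^{2B}$ divides $1-\zeta^2$, we have $R\in1+tS$. So $R=1$ at the points of $X$ with $t=0$. At the other points of $X$ we have $a\ge0$ and $0\le\zeta\le1$, so $R\ge1-\zeta^2|t\rho|$. The polynomial $\rho$ is bounded on $X$, and $\zeta^2t\to0$ uniformly on $[-1,1]$ as $e\to\infty$. Thus $R>0$ on $X$ for large $e$. Putinar's theorem gives $R\in\mc Q_0$, and \eqref{glue} gives $a+t^2\in\mc Q$.
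\end{proof}

\begin{example}
Minimize $x_1+x_3^2$ subject to $x_1^3=x_2^2$ and $x_3x_4=1$. The feasible set is singular and unbounded, and the infimum $0$ is not attained. The standard SOS relaxations are infeasible at every order. Indeed, the substitution $(\tau^2,\tau^3,1,1)$ would express $\tau^2+1-\gamma$ as a sum of squares in $\re[\tau^2,\tau^3]$. The squared polynomials would have degree at most one, so they would be constants, which is impossible. In contrast, the standard hierarchy for \eqref{reform} reaches the value $0$ at a finite order.
\end{example}

\section{Proper weights, PPs and WPPs}\label{sc:mop}

We return to $K\subseteq\re^n$ and assume it is nonempty. Let $f_1,\ldots,f_m$ have degree at most $d$. Whenever we apply Theorem~\ref{th:main} to an auxiliary problem, $b$ and $k$ are the least values allowed by \eqref{order} for that problem.

\subsection{Nonexistence of proper weights}
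Consider the problem in $\tau\in\re$, $\mu\in\re^{m+1}$ and $x^0,\ldots,x^m\in\re^n$:
\begin{equation}\label{mix}
\left\{\begin{array}{rl}
\tau^*:=\inf&\tau\\
\st&\tau\ge\sum_{l=0}^m\mu_lf_i(x^l)\ \ (1\le i\le m),\\
&\mu\ge0,\quad\sum_l\mu_l=1,\quad x^0,\ldots,x^m\in K .
\end{array}\right.
\end{equation}

\begin{theorem}\label{th:weights}
There is no proper weight if and only if the relaxation \eqref{sos} of \eqref{mix}, with $\lambda=0$, is infeasible. If there is a proper weight, then the SDP of Theorem~\ref{th:main}(i) for \eqref{mix} has the value
\[
\max\Big\{\inf_{x\in K}f_w(x):\ w\ge0,\ \sum_iw_i=1\Big\}.
\]
Both SDPs have size $(m(s+1)d)^{O(mn)}$.
\end{theorem}
\begin{proof}
Let $Y$ be the convex hull of $f(K)$. By Carath\'eodory's theorem, $\tau^*=\inf_{p\in Y}\max_ip_i$. For $w\ge0$ with $\sum_iw_i=1$,
\[
\inf_Kf_w=\inf_{p\in Y}w^Tp\le\tau^* .
\]
So there is no proper weight if $\tau^*=-\infty$. If $\tau^*$ is finite, then $Y$ is disjoint from the open convex set $\{p:p_i<\tau^*\text{ for all }i\}$. A separating hyperplane gives $w\ge0$ with $\sum_iw_i=1$ and $w^Tp\ge\tau^*$ on $Y$. This weight is proper, and it attains the stated maximum, which equals $\tau^*$.

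Now apply Theorem~\ref{th:main}. Problem \eqref{mix} has $O(mn)$ variables, $O(m(s+1))$ inequalities and degree at most $d+1$.
\end{proof}

\begin{example}
For $K=\re$, $f_1=x^3+x$ and $f_2=-x^3$, it is observed in \cite{NY} that no proper weight exists, although the certificate given there is infeasible. In \eqref{mix}, give the point $2R$ the mass $\frac19+\frac1{27R^2}$ and give $-R$ the remaining mass. The averages of $f_1$ and $f_2$ are $-\frac R3+\frac1{9R}$ and $-\frac R3$. Letting $R\to\infty$ shows that $\tau^*=-\infty$, so Theorem~\ref{th:weights} detects this case.
\end{example}

\subsection{Detection and nonexistence of PPs and WPPs}
For $x^*\in K$, we use test problems like those in \cite{NY}:
\begin{gather}
\inf\Big\{\sum_i\big(f_i(x)-f_i(x^*)\big):\ x\in K,\ f(x)\le f(x^*)\Big\},\label{testPP}\\
\inf\big\{\tau:\ x\in K,\ \tau\ge f_i(x)-f_i(x^*)\ (1\le i\le m)\big\}.\label{testWPP}
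\end{gather}
Let $\mc L(x^*)$ and $\mc L_w(x^*)$ be the semidefinite systems \eqref{cert} for \eqref{testPP} and \eqref{testWPP}, with $\gamma=0$.

\begin{theorem}\label{th:pareto}
\begin{itemize}
\item[(i)] A point $x^*\in K$ is a PP (resp., a WPP) if and only if $\mc L(x^*)$ (resp., $\mc L_w(x^*)$) is feasible. These systems have size $((s+m)d)^{O(n)}$, and their data are polynomials in $f(x^*)$.
\item[(ii)] There is an explicit semidefinite system, of size $\exp\big(((s+m)d)^{O(n)}\big)$, that is feasible if and only if there is no PP. The same holds for WPPs.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By definition, $x^*$ is a PP exactly when the infimum in \eqref{testPP} is nonnegative. It is a WPP exactly when the infimum in \eqref{testWPP} is nonnegative. Apply Theorem~\ref{th:main}(i).

(ii) In $\mc L(x^*)$, write each Gram matrix as $UU^T$ and write $\lambda$ as a square. Regard $x^*\in K$ as a further unknown. This defines a set $Z$ by polynomial equations of degree $O(md)$ and the $s$ inequalities of $K$, in $((s+m)d)^{O(n)}$ variables. By (i), $Z$ is empty if and only if there is no PP. By Theorem~\ref{th:main}(i), this is equivalent to feasibility of \eqref{cert} for the set $Z$, the objective $0$ and $\gamma=1$. For WPPs, use $\mc L_w(x^*)$.
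\end{proof}

\section{Conclusions and discussions}\label{sc:con}

Every polynomial optimization problem has an explicit exact semidefinite relaxation whose size depends only on $n$, $s$ and $d$. No compactness, attainment, constraint qualification or closedness at infinity is needed. This gives necessary and sufficient certificates in all three situations raised in \cite{NY}.

We have not shown that these certificates are convenient in numerical work. The order in \eqref{order} is large even for small problems, although smaller $b\ge3$ and $k$ still give valid lower bounds. Also, when $\lambda$ is a variable, the SDP is degenerate. Its dual would require $\langle t^2,y\rangle=0$, while $L_1[y]\succeq0$ forces $\langle t^2,y\rangle\langle t^{-2},y\rangle\ge1$. Algorithm~\ref{alg} and Theorem~\ref{th:finite} avoid this infeasible dual. However, we have not bounded the number of loops in the former or the order in the latter.

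\begin{question}
Is there an explicit reformulation of \eqref{pop}, of size comparable to \eqref{reform}, whose standard SOS and moment relaxations are both exact at an order depending only on $n$, $s$ and $d$?
\end{question}

The certificate in Theorem~\ref{th:pareto}(ii) applies the main theorem twice, which causes its size.

\begin{question}
Is there an explicit SOS certificate of singly exponential size for nonexistence of PPs or WPPs?
\end{question}

\end{document}
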